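# The Minimax Number of Revisions for Estimating Partial Derivatives of a Multivariate Density from Stationary and Ergodic Continuous Time Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ergodicity gives no rate of convergence for the linear wavelet estimator of a density derivative, even when the conditional densities are smooth. We show that it does give a sharp bound on the number of times a consistent estimator must move by at least $\varepsilon$. Suppose that $\partial^\beta f$ lies in a known ball of $B_{s,p,q}(\mathbb R^d)$ with $s>d/p$, and measure distances in $L_r([0,1]^d)$. If the ball is not too small, the minimax expected number of such revisions has order $\varepsilon^{-\kappa}$, where
$$\kappa=\max\Big\{2,\ \frac{s+|\beta|}{s},\ \frac{s+|\beta|+d-d/p}{s-d/p+d/r}\Big\}.$$
When the maximum is tied, our bounds differ by a power of $\log(1/\varepsilon)$. The upper bound is attained, under ergodicity alone, by the linear wavelet estimator with a sequentially chosen level. The lower bound applies to every consistent estimator and uses mixing processes with smooth paths and a Gaussian marginal. If the conditional densities obey the same Besov bound, the exponent becomes $\max\{2,d/(s+d/r)\}$.

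**Keywords:** density derivatives; ergodicity; wavelet estimators; Besov spaces; upcrossing inequalities; minimax lower bounds

**MSC:** 62G07; 62G20; 62M09; 60G10; 37A30

## 1. Introduction

Derivatives of a density are needed to estimate scores and Fisher information and to make inferences about modes [1,2]. Wavelet estimators of these derivatives were introduced by Prakasa Rao [3,4]. For independent observations, wavelet density estimation has a minimax theory over Besov balls, with different rates in a dense zone and a sparse zone [5].

For ergodic observations, a line of work going back to Györfi [6] replaces mixing conditions by assumptions on the conditional density given the past. Didi and Bouzebda [7] use this approach for the linear wavelet estimator of $\partial^\beta f$ in continuous time, and state a polynomial rate for its integrated mean square error. Their assumptions cannot yield such a rate. Ergodic averages may converge arbitrarily slowly [8], and Proposition 1 gives an example in their setting. Without conditional densities even consistency is delicate: kernel estimators can fail [9], and no density estimator works for all ergodic processes [10]. A known bound on the variation of the target restores consistency [11,12], but supplies no quantitative guarantee.

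Ergodic averages do satisfy universal bounds on their numbers of upcrossings and jumps [13–19]. This suggests judging a consistent estimator by how often it changes substantially, as is done with mind changes in inductive inference [20]. For independent data, Hjort and Fenstad [21] studied a related quantity, the number of times an estimator misses its target by $\varepsilon$. The cited jump inequalities concern specified sequences of averages. They neither control a differentiated estimator of growing resolution nor say what the best estimator can achieve.

We determine the minimax exponent of the number of revisions for every dimension, derivative and $L_r$ loss, over Besov balls with $s>d/p$. To our knowledge, neither the upper nor the lower bound was known, even for $\beta=0$. There are three zones. In the first, the function is revised no more often than the mean of a bounded real process. In the dense and sparse zones, the number of revisions is the reciprocal of a total variation distance. We also quantify the benefit of a uniform smoothness bound on the conditional densities.

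Section 2 introduces the function spaces and the estimator. Section 3 states the results, and Section 4 discusses their hypotheses. Section 5 gives an application to path variation, and Section 6 concludes. The proofs are in Section 7, with one standard estimate left to Appendix A.

### Notation

Let $D=[0,1]^d$ and $k=|\beta|$. For $1\le r\le\infty$, the norm of $L_r(D)$ is written $\|\cdot\|_r$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,\beta,s,p,q,r,L,\delta$, the wavelet, and any fixed moment exponent. The standard Gaussian density on $\mathbb R^d$ is $f_0$.

## 2. Mathematical Background

### 2.1. Besov Spaces

Fix $1\le p,q\le\infty$ and $s>d/p$. Take a compactly supported orthonormal tensor product wavelet basis of class $C^R$, with $R>\max(s,k)$ an integer. For $\lambda=(e,j,l)$, write $|\lambda|=j$ and $\psi_\lambda(x)=\psi^e(2^jx-l)$. The translates of the scaling function $\phi$ are included in level $0$. A function $g$ then has the expansion
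$$g=\sum_\lambda\theta_\lambda\psi_\lambda,\qquad \theta_\lambda=2^{|\lambda|d}\int g\psi_\lambda .$$
For a family $y$ of coefficients at level $j$, put
$$|y|_{j,p}=\Big(2^{-jd}\sum_\lambda|y_\lambda|^p\Big)^{1/p},$$
with the supremum when $p=\infty$. We use the wavelet norm on $B_{s,p,q}$ [22]:
$$\|g\|_{s,p,q}=\big\|(2^{js}|\theta|_{j,p})_{j\ge0}\big\|_{\ell_q}.$$

Let $\Lambda_j$ be the set of indices at level $j$ whose wavelet support meets $D$. Then $\#\Lambda_j\le C2^{jd}$, and bounded overlap of the supports gives
$$\Big\|\sum_{\lambda\in\Lambda_j}y_\lambda\psi_\lambda\Big\|_r\le C|y|_{j,r}.\tag{1}$$

### 2.2. Linear Wavelet Estimator

Set $\psi_\lambda^*=(-1)^k2^{|\lambda|d}\partial^\beta\psi_\lambda$. The coefficients of $\partial^\beta f$ are $\theta_\lambda=\int\psi_\lambda^*f$, and
$$\sup_x\sum_{\lambda\in\Lambda_j}|\psi_\lambda^*(x)|\le C2^{j(d+k)}.\tag{2}$$
Given a path $(X_t)_{0\le t\le T}$, define
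$$\hat\theta_\lambda(T)=\frac1T\int_0^T\psi_\lambda^*(X_t)\,dt,\qquad \hat g_{m,T}=\sum_{j<m}\sum_{\lambda\in\Lambda_j}\hat\theta_\lambda(T)\psi_\lambda .$$
On $D$, this is the estimator of [7] at resolution level $m\ge1$. Norms of empirical coefficients are always taken over $\Lambda_j$.

We raise the level only when the empirical coefficients are compatible with a given radius $L$. Let $1\le B_0\le B_1\le\cdots$ be powers of two. Put $\tau_0=0$ and
$$\tau_m=\inf\Big\{T\in B_m\mathbb N:\ T>\tau_{m-1},\ \ |\hat\theta(T)|_{j,p}\le2L2^{-js}\text{ for all }j<m\Big\}.$$
Our estimator is
$$\tilde g_T=\hat g_{m,\tau_m}\qquad\text{for }\tau_m\le T<\tau_{m+1},\tag{3}$$
with $\tilde g_T=0$ before $\tau_1$. It does not depend on $q$ or $r$. The rule is a wavelet version of the one used for histograms by Morvai, Kulkarni and Nobel [12]; see also [11].

### 2.3. Number of Revisions

An *estimator* is a family $\hat g=(\hat g_T)$, where $\hat g_T\in L_r(D)$ is a measurable function of $(X_t)_{0\le t\le T}$. Its number of $\varepsilon$-revisions, $N_\varepsilon(\hat g)$, is the supremum of those $n$ for which there are integer times
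$$T_1<T_1'\le T_2<T_2'\le\cdots\le T_n<T_n'$$
with $\|\hat g_{T_i'}-\hat g_{T_i}\|_r\ge\varepsilon$ for every $i$. Pairs ordered in this way are called *successive*. Since (3) changes only at integer times, allowing real times would not affect its count.

## 3. Assumptions and Main Results

Let $\mathcal K$ be the convex set of probability densities $f$ on $\mathbb R^d$ with $\|\partial^\beta f\|_{s,p,q}\le L$. Fix $\delta>0$, and let $\mathcal F_t=\sigma(X_{t'}:0\le t'<t)$, which is trivial for $t\le0$. Consider the following assumptions.

**(A.1)** The process $X$ is measurable, strictly stationary and ergodic, and its marginal density $f$ belongs to $\mathcal K$.

**(A.2)** The conditional laws of $X_t$ given $\mathcal F_{t-\delta}$ have jointly measurable densities $f_t^{\mathcal F_{t-\delta}}$, which belong to $\mathcal K$ almost surely.

Let $\mathcal P$ be the class of processes satisfying (A.1), and $\mathcal P^*$ the class satisfying both assumptions.

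Call a stationary process *regular* if it has $C^\infty$ paths, is exponentially $\varphi$-mixing, and has conditional densities $f_t^{\mathcal F_{t-\delta}}$ in the convex hull of finitely many Schwartz densities. The mixing constants and the hull may depend on the process. The unqualified word "mixing" has its ergodic-theoretic meaning.

Put
$$\kappa_1=\frac{s+k}{s},\qquad\kappa_2=\frac{s+k+d-d/p}{s-d/p+d/r},\qquad\kappa=\max\{2,\kappa_1,\kappa_2\}.$$

**Theorem 1.** *For every process in $\mathcal P$, the estimator (3) converges to $\partial^\beta f$ uniformly on $D$, almost surely. If exactly one of $2,\kappa_1,\kappa_2$ equals $\kappa$, then*
$$\sup_{\mathcal P}\mathbb E N_\varepsilon(\tilde g)\le C\varepsilon^{-\kappa},\qquad0<\varepsilon\le1/2 .$$
*In the remaining cases, this bound holds with an additional factor $\log^C(1/\varepsilon)$.*

The next theorem shows that any sequence of revisions with small $\ell_\kappa$ norm can be forced on any consistent estimator.

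**Theorem 2.** *Assume that $L>\|\partial^\beta f_0\|_{s,p,q}$. There is $c>0$ with the following property. Let $\hat g$ be consistent in probability in $L_r(D)$ for every regular process in $\mathcal P$. Let $(\varepsilon_i)$ be a finite or infinite positive sequence with $\sum_i\varepsilon_i^\kappa\le c$.*

*Then there are a stationary mixing process, with $C^\infty$ paths and marginal density $f_0$, and integers $T_1<T_2<\cdots$ such that*
$$\|\hat g_{T_{2i}}-\hat g_{T_{2i-1}}\|_r\ge\varepsilon_i\tag{4}$$
*holds for all $i$ simultaneously with probability at least $1/2$. Almost surely, (4) fails for only finitely many $i$. If the sequence is finite, the process is regular. In particular:*

*(a) For each $\varepsilon>0$, some regular process with marginal $f_0$ satisfies*
$$\mathbb P\big(N_\varepsilon(\hat g)\ge\lfloor c\varepsilon^{-\kappa}\rfloor\big)\ge1/2 .$$

*(b) For a single mixing process with marginal $f_0$,*
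$$\liminf_{\varepsilon\to0}\ \varepsilon^\kappa\log^2(1/\varepsilon)\,N_\varepsilon(\hat g)>0\qquad\text{almost surely.}$$

Thus, for such $L$ and away from ties, the infimum over consistent estimators satisfies
$$\inf_{\hat g}\ \sup_{\mathcal P}\ \mathbb EN_\varepsilon(\hat g)\asymp\varepsilon^{-\kappa}\qquad(\varepsilon\to0).$$

Under (A.2) the exponent is different. Put
$$\kappa_3=\frac d{s+d/r},\qquad\kappa^*=\max\{2,\kappa_3\}.$$

**Theorem 3.** *(a) Suppose that $B_j\ge2^{2j(s+k+d)}$ for all $j$. If $\kappa_3\ne2$, then*
$$\sup_{\mathcal P^*}\mathbb EN_\varepsilon(\tilde g)\le C\varepsilon^{-\kappa^*},\qquad0<\varepsilon\le1/2 .$$
*If $\kappa_3=2$, this bound holds with an additional factor $\log^C(1/\varepsilon)$.*

*(b) Assume that $L>\|\partial^\beta f_0\|_{s,p,q}$, and let $\hat g$ be consistent in probability in $L_r(D)$ for every regular process in $\mathcal P^*$. For each $0<\varepsilon\le c$, some regular process in $\mathcal P^*$ with marginal $f_0$ satisfies*
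$$\mathbb P\big(N_\varepsilon(\hat g)\ge c\varepsilon^{-\kappa^*}\big)\ge1/2 .$$

## 4. Comments on Hypotheses

Assumptions (C.1) and (C.2) of [7] require the time averages of $f_t^{\mathcal F_{t-\delta}}$ to converge to $f$, respectively pointwise and uniformly, both almost surely and in mean square. Assumptions (C.3) and (C.4) place $\partial^\beta f$ and $\partial^\beta f_t^{\mathcal F_{t-\delta}}$ in $B_{s,p,q}$, without a prescribed radius.

Regular processes satisfy all four assumptions, by Lemma 1. Adding them to (A.1) therefore does not lower the minimax exponent. A uniform radius in (C.4) does lower it whenever $\kappa>2$, because $\kappa_3<\kappa_2$. Even that condition does not give a polynomial rate of convergence.

**Proposition 1.** *Assume that $L>\|\partial^\beta f_0\|_{s,p,q}$. Some mixing process in $\mathcal P^*$ has marginal $f_0$, satisfies (C.1)–(C.4) of [7], and has the following property. For every deterministic $m(T)\to\infty$ and all large $T$,*
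$$\mathbb E\|\hat g_{m(T),T}-\partial^\beta f_0\|_2^2\ge c/\log T .$$

**Remark 1.** Three cases covering the losses in [7] are as follows.

| Ball and loss | $\kappa$ | $\kappa^*$ |
|---|---|---|
| $p=\infty$, $r=2$ | $\max\{2,\,1+k/s\}$ | $2$ |
| $p=r=2$ | $\max\{2,\,1+(k+d/2)/s\}$ | $2$ |
| $p=r=\infty$ | $\max\{2,\,1+(k+d)/s\}$ | $\max\{2,\,d/s\}$ |

**Remark 2.** Consider perturbations of $f_0$ that stay in $\mathcal K$ and change the derivative by $\varepsilon$. An oscillation spread over $D$ can do this with total variation of order $\varepsilon^{\kappa_1}$. A narrow peak can do it with total variation of order $\varepsilon^{\kappa_2}$. In the proof of Theorem 2, displaying and then withdrawing such a perturbation succeeds except on an event whose probability has the same order. This explains the dense and sparse exponents.

**Remark 3.** The lower bounds are realized at the fixed analytic density $f_0$. An estimator that is consistent over a ball of rough functions must therefore pay that ball's exponent even at a very smooth truth. Adaptation to the smoothness of $f$ is impossible for this criterion.

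## 5. Application to the Variation of the Estimator

For $\mu>0$, let
$$V_\mu(\hat g)=\sup\sum_i\|\hat g_{T_{i+1}}-\hat g_{T_i}\|_r^\mu ,$$
where the supremum is over increasing sequences of integers. The critical variation exponent is exactly $\kappa$, including in the tied cases.

**Corollary 1.** *If $\mu>\kappa$, then $\sup_{\mathcal P}\mathbb EV_\mu(\tilde g)<\infty$. If $L$ and $\hat g$ are as in Theorem 2, then some process in $\mathcal P$ satisfies $V_\mu(\hat g)=\infty$ almost surely for every $\mu<\kappa$.*

## 6. Concluding Remarks

Ergodicity alone supports a quantitative minimax theory of derivative estimation when the criterion is the number of revisions. With the block lengths of Theorem 3, one estimator attains the optimal exponent for all $r$ and for both classes of processes. Our bounds do not say when the revisions occur, so they do not produce confidence sets. We have not determined the exact logarithmic factors on the boundaries between zones.

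## 7. Proofs

We begin with three lemmas used for the upper bounds.

**Lemma 1.** *For bounded measurable $\Phi$, $1\le\mu<\infty$ and $T\ge1$,*
$$\Big\|\frac1T\int_0^T\big(\Phi(X_t)-\mathbb E[\Phi(X_t)\mid\mathcal F_{t-\delta}]\big)dt\Big\|_{L_\mu(\mathbb P)}\le \frac{C\sup|\Phi|}{\sqrt T}.\tag{5}$$
*If $X$ is stationary and ergodic, and its conditional densities lie in the convex hull of finitely many Schwartz densities, then (C.1)–(C.4) of [7] hold.*

**Proof.** Let $W_i$ be the integral over $[(i-1)\delta,i\delta)\cap[0,T]$. It is bounded by $2\delta\sup|\Phi|$, is $\mathcal F_{i\delta}$-measurable up to null sets, and is centered given $\mathcal F_{(i-2)\delta}$. The even and odd terms thus form two martingale difference sequences. The Azuma–Hoeffding inequality gives (5).

Taking $\mu=4$ and applying the Borel–Cantelli lemma at integer times shows that the average in (5) tends to zero almost surely. By the ergodic theorem,
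$$\int\Phi(x)\Big(\frac1T\int_0^Tf_t^{\mathcal F_{t-\delta}}(x)\,dt\Big)dx\longrightarrow\int\Phi f\qquad\text{almost surely.}$$
Finitely many such functionals give coordinates on the finite-dimensional span of the hull. The convergence of the averaged densities is therefore uniform in $x$, and boundedness gives convergence in mean square. The Besov conditions are immediate. ∎

We use Bishop's upcrossing inequality [13,14], also stated in [18, Section 4]. Let $(\xi_i)$ be a stationary integrable real sequence, with averages $\bar\xi_n=n^{-1}\sum_{i\le n}\xi_i$. For $y<z$, let $U(y,z)$ count the passages of $(\bar\xi_n)_{n\ge1}$ from below $y$ to above $z$. Then
$$\mathbb EU(y,z)\le\frac{\mathbb E(\xi_1-y)^+}{z-y}.\tag{6}$$

Passing from crossings to jumps through a grid is standard [15,19]. We need a version that gains from a restriction on the endpoints of the jumps, with no restriction between them.

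**Lemma 2.** *Put $\bar\xi_0=0$. Let $J(a,A)$ be the largest number of successive pairs $0\le n<n'$ with*
$$|\bar\xi_{n'}-\bar\xi_n|\ge a,\qquad|\bar\xi_n|\le A,\qquad|\bar\xi_{n'}|\le A .$$
*Then*
$$\mathbb EJ(a,A)\le\frac{100}{a^2}\,\mathbb E\Big[|\xi_1|\min(|\xi_1|,A)\,\mathbf 1_{\{|\xi_1|>a/5\}}\Big].$$

**Proof.** Put $b=a/5$. The segment joining the endpoints of a counted pair has a part of length at least $5b/2$ on one side of zero. Its interior therefore contains $[ib,(i+1)b]$, or the reflection of this interval, for some integer $1\le i<A/b$.

Fix $[y,z]=[ib,(i+1)b]$. The number of successive pairs crossing it, in either direction, is at most
$$2U(y,z)+2\cdot\mathbf 1_{\{\sup_n\bar\xi_n>z\}}.$$
The maximal ergodic inequality, applied to $(\xi_n-y)^+$, bounds the probability of the last event by $\mathbb E(\xi_1-y)^+/b$. Using (6), and repeating the argument for $-\xi$, we obtain
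$$\mathbb EJ(a,A)\le\frac4b\sum_{1\le i<A/b}\mathbb E(|\xi_1|-ib)^+ .$$
For each value of $\xi_1$, at most $\min(|\xi_1|,A)/b$ terms are nonzero, and none are if $|\xi_1|\le b$. Each term is at most $|\xi_1|$. ∎

**Lemma 3.** *Let $\alpha_1,\alpha_2>0$ and $\ell_1,\ell_2\ge0$. Let $\mu\ge2$ satisfy $\mu>\max(\ell_1,\ell_2)$, and put $\ell=\max\{2,\ell_1,\ell_2\}$. For integers $u,v\ge0$, set*
$$\rho=2^{-\alpha_1v-\alpha_2u},\qquad Q=2^{\ell_1\alpha_1v+\ell_2\alpha_2u}.$$
*For $0<\varepsilon\le1/2$ there are weights $\gamma=\gamma_{u,v}>0$ with $\sum\gamma\le C$ and*
$$\sum_{u,v}Q\min\Big\{\Big(\frac\rho{\gamma\varepsilon}\Big)^2,\Big(\frac\rho{\gamma\varepsilon}\Big)^\mu\Big\}\le C\varepsilon^{-\ell}\log^{3\mu+2}(1/\varepsilon).$$
*The logarithm can be omitted if exactly one of $2,\ell_1,\ell_2$ equals $\ell$. Here $C$ depends only on $\alpha_1,\alpha_2,\ell_1,\ell_2,\mu$.*

**Proof.** By symmetry, assume that $\ell_1\ge\ell_2$. Then $Q=\rho^{-\ell_1}2^{-\Delta u}$, where $\Delta=(\ell_1-\ell_2)\alpha_2\ge0$.

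If $\ell_1<2$, take $\gamma=\rho^\eta$ with $0<2\eta<2-\ell_1$. The sum is at most $\varepsilon^{-2}\sum\rho^{2-\ell_1-2\eta}\le C\varepsilon^{-2}$.

Otherwise $\ell=\ell_1$. Put $z=\rho/\varepsilon$. When $\gamma\le1$, the general term is at most
$$\varepsilon^{-\ell}\,2^{-\Delta u}\,\gamma^{-\mu}\min\{z^{2-\ell},z^{\mu-\ell}\}.\tag{7}$$
If $\ell>2$ and $\Delta>0$, choose
$$\gamma=2^{-\eta u}\min(z,1/z)^\eta,\qquad0<\mu\eta<\min\{\Delta,\ell-2,\mu-\ell\}.$$
For fixed $u$, the values of $z$ form a geometric progression with ratio $2^{-\alpha_1}$. Any fixed positive power of $\min(z,1/z)$ therefore has a sum over $v$ bounded uniformly in $u$ and $\varepsilon$. This proves both required bounds.

In the remaining cases, take $\gamma=(1+u+v)^{-3}$. With $\alpha=\min(\alpha_1,\alpha_2)$, the sum of (7) is at most
$$\varepsilon^{-\ell}\sum_{n\ge0}(1+n)^{3\mu+1}\min\big\{1,(2^{-\alpha n}/\varepsilon)^{\mu-\ell}\big\}\le C\varepsilon^{-\ell}\log^{3\mu+2}(1/\varepsilon).\qquad∎$$

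**Proof of Theorem 1.**

*Step 1: consistency.* Almost surely, $\hat\theta_\lambda(T)\to\theta_\lambda$ for every $\lambda$. Since $|\theta|_{j,p}\le L2^{-js}$ and each $\Lambda_j$ is finite, every $\tau_m$ is finite. Also $\tau_m\ge m$.

For $\lambda\in\Lambda_j$, put $x_\lambda^{(m)}=\hat\theta_\lambda(\tau_m)$ if $j<m$, and $x_\lambda^{(m)}=0$ otherwise. By construction,
$$|x^{(m)}|_{j,p}\le2L2^{-js}\qquad\text{for all }j,m.\tag{8}$$
Thus $|x^{(m)}-\theta|_{j,\infty}\le3L2^{-j(s-d/p)}$, the norm being taken over $\Lambda_j$. For each $j$, the left side tends to zero as $m\to\infty$. Uniform convergence follows from (1) and dominated convergence in $j$.

*Step 2: classification of revisions.* For $j\ge0$ and $0\le v\le jd$, put $u=jd-v$ and $w=2^{-u}$. Let $y_{(n)}$ be the $n$th largest modulus in a family $(y_\lambda)_{\lambda\in\Lambda_j}$. Group the ranks into dyadic blocks, placing all ranks from $2^{jd}$ onward in the last block. This gives
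$$|y|_{j,r}\le C\sum_{v=0}^{jd}w^{1/r}y_{(2^v)}.\tag{9}$$

For $e>0$, let $N_{j,v}(e)$ be the largest number of successive pairs $m<m'$ for which at least $2^v$ indices in $\Lambda_j$ satisfy
$$|x_\lambda^{(m')}-x_\lambda^{(m)}|\ge a,\qquad a:=ew^{-1/r}.$$
By (1) and (9), any positive weights with bounded sum satisfy
$$N_\varepsilon(\tilde g)\le\sum_{j\ge0}\sum_{v=0}^{jd}N_{j,v}(c\gamma_{u,v}\varepsilon).\tag{10}$$

*Step 3: reduction to scalar averages.* Set $A=8L2^{-js}w^{-1/p}$. By (8) and Chebyshev's inequality, for each $m$ at most $2^v/4$ indices in $\Lambda_j$ have $|x_\lambda^{(m)}|>A$. Every pair counted by $N_{j,v}(e)$ therefore has at least $2^{v-1}$ coordinates that move by at least $a$ and have both endpoints in $[-A,A]$.

For $\lambda\in\Lambda_j$, consider the stationary sequence
$$\xi_{\lambda,i}=\frac1{B_j}\int_{(i-1)B_j}^{iB_j}\psi_\lambda^*(X_t)\,dt .$$
If $m>j$, then $B_j$ divides $\tau_m$, so $x_\lambda^{(m)}$ is the average of the first $\tau_m/B_j$ terms. If $m\le j$, it equals $\bar\xi_{\lambda,0}=0$. With the notation of Lemma 2,
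$$N_{j,v}(e)\le2^{1-v}\sum_{\lambda\in\Lambda_j}J_\lambda(a,A).\tag{11}$$

*Step 4: summation.* By (2), $\sum_{\lambda\in\Lambda_j}\mathbb E|\xi_{\lambda,1}|\le C2^{j(d+k)}$. Lemma 2 and (11) give
$$\mathbb EN_{j,v}(e)\le C\,2^{jk}w^{-1}A/a^2 .$$
Define
$$\rho=2^{-js}w^{1/r-1/p},\qquad Q=2^{j(s+k)}w^{1/p-1}.\tag{12}$$
Since $A/a=8L\rho/e$, the preceding bound is $CQ(\rho/e)^2$. Moreover, $N_{j,v}(e)=0$ when $a>2A$, that is, when $e>16L\rho$. With $\mu=\kappa+1$, it follows that
$$\mathbb EN_{j,v}(e)\le CQ\min\{(\rho/e)^2,(\rho/e)^\mu\}.$$

Because $j=(u+v)/d$, the quantities (12) have the form required in Lemma 3, with
$$\alpha_1=\frac sd,\qquad\alpha_2=\frac{s-d/p+d/r}d,\qquad\ell_1=\kappa_1,\qquad\ell_2=\kappa_2 .$$
Inserting the weights from that lemma into (10) completes the proof. ∎

The lower bounds need processes whose apparent marginal density changes on widely separated time scales. Forcing a consistent estimator to follow such changes is the idea behind the impossibility results in [10,12]. Here we arrange for the apparent densities to form a prescribed reverse martingale.

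Let $\mathcal G$ be the convex set of strictly positive densities $G$ for which $G-f_0$ is smooth and supported in $D$. The successive conditional distribution functions of $G$ define the Rosenblatt map $R_G$ [23]. It is a smooth diffeomorphism from $\mathbb R^d$ to $(0,1)^d$ that carries $G$ to the uniform law. Hence $\Psi_G=R_G^{-1}\circ R_{f_0}$ carries $f_0$ to $G$. On the convex hull of finitely many members of $\mathcal G$, the implicit function theorem shows that $\Psi_G(x)$ is jointly smooth in $x$ and the convex weights.

Take $\chi_0\in C_c^\infty(0,\delta)$ with $\int\chi_0^2=1$, and a two-sided Brownian motion $W$ in $\mathbb R^d$. Set
$$Y_t=\int\chi_0(t-t')\,dW_{t'}.$$
This process is stationary and $\delta$-dependent, has smooth paths, and has marginal density $f_0$.

Let $\zeta=(\zeta_1,\zeta_2,\dots)$ be independent random variables, each taking finitely many values, and let $G(\zeta)$ be a measurable function with values in $\mathcal G$. Given positive rates with $\sum\nu_i<\infty$, let $\zeta_i(t)$ be the stationary process that redraws $\zeta_i$ at the points of a Poisson process of rate $\nu_i$. Take these processes and $Y$ independent. With a smooth probability density $\chi$ supported in $(0,1)$, define
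$$F_t=\int\chi(t-t')\,G(\zeta(t'))\,dt',\qquad X_t=\Psi_{F_t}(Y_t).\tag{13}$$

The process $X$ has the following properties.

- Only finitely many redraws occur in a bounded interval. Locally, $F_t$ is thus a finite convex combination with smooth weights, and $X$ has $C^\infty$ paths.
- Given the whole process $\zeta(\cdot)$ and the past of $Y$ up to $t-\delta$, the variable $X_t$ has density $F_t$. So $X$ has marginal density $\mathbb EG$, and $f_t^{\mathcal F_{t-\delta}}=\mathbb E[F_t\mid\mathcal F_{t-\delta}]$.
- It is a stationary factor of a countable product of mixing processes, so it is mixing.
- If $G$ depends on finitely many coordinates, $X$ is regular. Indeed, $X_t$ is then a function of $Y_t$ and of an independent finite irreducible Markov chain on $[t-1,t]$, and $G$ takes finitely many values.

Let $M_i(z_{i+1},z_{i+2},\dots)$ be the average of $G$ over its first $i$ coordinates. We write $M_i$ for its value at $(\zeta_{i+1}(0),\zeta_{i+2}(0),\dots)$.

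**Lemma 4.** *Let $\hat g$ be consistent in probability for the regular processes in $\mathcal P$. For any numbers $\eta_i\in(0,1]$, there are rates $\nu_i$ and integers $T_1<T_2<\cdots$ such that (13) satisfies*
$$\mathbb P\big(M_i\in\mathcal K,\ \|\hat g_{T_i}-\partial^\beta M_i\|_r>\eta_i\big)\le\eta_i\qquad(i\ge1).$$
*If $G$ takes its values in $\mathcal K$, then $X\in\mathcal P^*$, and consistency for the regular processes in $\mathcal P^*$ suffices.*

**Proof.** Put $\nu_1=1$. Suppose that $\nu_1,\dots,\nu_i$ and $T_1,\dots,T_{i-1}$ have been chosen. Let $X^{i,z}$ be the process (13) with the coordinates beyond $i$ frozen at $z$. It is regular and has marginal density $M_i(z)$. For every $z$, consistency gives
$$\mathbf 1_{\{M_i(z)\in\mathcal K\}}\,\mathbb P\big(\|\hat g_T(X^{i,z})-\partial^\beta M_i(z)\|_r>\eta_i\big)\longrightarrow0 .$$
By dominated convergence, we can choose an integer $T_i$, larger than the previous times, at which the integral of this expression against the law of $(\zeta_l)_{l>i}$ is at most $\eta_i/2$. Then put
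$$\nu_{i+1}=2^{-i-1}\min_{l\le i}\frac{\eta_l}{T_l+1}.$$

With these rates, the probability that a coordinate beyond $i$ is redrawn during $[-1,T_i]$ is at most $(T_i+1)\sum_{l>i}\nu_l\le\eta_i/2$. Outside this event, $X=X^{i,z}$ on $[0,T_i]$ with $z=(\zeta_l(0))_{l>i}$. This $z$ is independent of $Y$ and of the first $i$ coordinate processes, so the stated bound follows.

If $G$ takes its values in $\mathcal K$, convexity of the norm places the conditional densities of $X$ and of every $X^{i,z}$ in $\mathcal K$. This proves the last assertion. ∎

For $b\in C_c^\infty((0,1)^d)$ and $l\in\{0,\dots,2^j-1\}^d$, write $b_{j,l}=b(2^j\cdot-l)$. Appendix A shows that
$$\Big\|\partial^\beta\sum_ly_lb_{j,l}\Big\|_r=2^{jk}\|\partial^\beta b\|_r\,|y|_{j,r},\qquad\Big\|\partial^\beta\sum_ly_lb_{j,l}\Big\|_{s,p,q}\le C_b\,2^{j(s+k)}|y|_{j,p}.\tag{14}$$
Fix two members of $C_c^\infty((0,1)^d)$: a probability density $b$, and a nonzero function $h$ with integral zero. Compact support implies that neither $\partial^\beta b$ nor $\partial^\beta h$ vanishes identically. Put $L'=L-\|\partial^\beta f_0\|_{s,p,q}>0$.

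**Proof of Theorem 2.** We shall construct $G$ with $\mathbb EG=f_0$, together with events $E_i$ such that:

(i) on $E_i$, both $M_{2i-1}$ and $M_{2i}$ belong to $\mathcal K$, and $\|\partial^\beta(M_{2i-1}-M_{2i})\|_r\ge2\varepsilon_i$;

(ii) $\mathbb P(\bigcap_iE_i)\ge3/4$, and almost surely only finitely many $E_i$ fail.

For a finite sequence, $G$ will depend on finitely many coordinates. Given the construction, apply Lemma 4 with
$$\eta_{2i-1}=\eta_{2i}=\min\{\varepsilon_i/2,\,2^{-i-3}\}.$$
These numbers have sum at most $1/4$. The triangle inequality, a union bound and the Borel–Cantelli lemma then give both assertions about (4).

*The case $\kappa=2$.* Choose $c_0>0$ so that $f_0+yh\in\mathcal G\cap\mathcal K$ for $|y|\le c_0$. Put $a_i=16\varepsilon_i/(c_0\|\partial^\beta h\|_r)$. If the constant $c$ of the theorem is small, then $\sum a_i^2\le1/4$. Let $\zeta_{2i}=\omega_i$ be fair signs, let the odd coordinates be constant, and set
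$$G=f_0+c_0\sin\Big(\sum_ia_i\omega_i\Big)h .$$
On the null tail event where the series diverges, set $G=f_0$. Symmetry gives $\mathbb EG=f_0$, and $G$ takes its values in $\mathcal K$.

With $S_i=\sum_{l>i}a_l\omega_l$, averaging over the signs gives
$$M_{2i-1}-M_{2i}=c_0\Big(\prod_{l<i}\cos a_l\Big)\,\omega_i\sin(a_i)\cos(S_i)\,h .$$
The product is at least $1/2$, and $\sin a_i\ge a_i/2$. On $E_i=\{|S_i|\le1\}$ we have $\cos S_i\ge1/2$, which proves (i). The sequence $S_i$ is a reverse martingale tending to zero almost surely, with second moments at most $1/4$. Its maximal inequality proves (ii).

*The case $\kappa>2$.* For $j\ge1$ we define a random perturbation $H^{(j)}$. If $\kappa=\kappa_1$, take a fair sign $\omega$ and put
$$H^{(j)}=c_0\,\omega\sum_lh_{j,l},\qquad\sigma=s+k .$$
Otherwise $\kappa=\kappa_2$. Take $l^*$ uniform on $\{0,\dots,2^j-1\}^d$ and put
$$H^{(j)}=c_0\Big(2^{jd}b_{j,l^*}-\sum_lb_{j,l}\Big),\qquad\sigma=s+k+d-d/p .$$

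In both cases $\int H^{(j)}=0$ and $\mathbb EH^{(j)}=0$. The negative part of $H^{(j)}$ is at most $Cc_0$, uniformly in $j$. Hence $f_0+H^{(j)}\in\mathcal G$ for a small fixed $c_0$. By (14),
$$\|\partial^\beta H^{(j)}\|_{s,p,q}\le C_12^{j\sigma},\qquad\|\partial^\beta H^{(j)}\|_r\ge c_12^{j\sigma(1-1/\kappa)},\tag{15}$$
because $\sigma(1-1/\kappa)$ equals $k$ in the first case and $k+d-d/r$ in the second.

Put $c_2=L'/C_1$. Let $j_i$ be the largest integer with $c_1c_22^{-j_i\sigma/\kappa}\ge2\varepsilon_i$, and set $\pi_i=c_22^{-j_i\sigma}$. Maximality gives $\pi_i\le C\varepsilon_i^\kappa$. If $c$ is small, then every $j_i\ge1$ and $\sum\pi_i\le1/4$.

Let $\zeta_{2i-1}=I_i$ be Bernoulli with mean $\pi_i$, and let $\zeta_{2i}=H_i$ have the law of $H^{(j_i)}$, all independently. Define
$$G=f_0+H_{i^*},\qquad i^*=\max\{i:I_i=1\},$$
and put $G=f_0$ if this set is empty or infinite. Conditioning on all the $I_i$ shows that $\mathbb EG=f_0$.

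Let $E_i=\{I_l=0\text{ for all }l>i\}$. The bound on $\sum\pi_i$ proves (ii). Since the $H_l$ are centered and independent of the $I_l$, on $E_i$ we have
$$M_{2i-1}=f_0+\pi_iH_i,\qquad M_{2i}=f_0 .$$
By (15), $\|\pi_i\partial^\beta H_i\|_{s,p,q}\le L'$ and $\|\pi_i\partial^\beta H_i\|_r\ge2\varepsilon_i$. This proves (i).

Finally, (a) follows by taking $\lfloor c\varepsilon^{-\kappa}\rfloor$ terms equal to $\varepsilon$. For (b), take
$$\varepsilon_i=c'\big(i\log^2(i+1)\big)^{-1/\kappa}\tag{16}$$
with $c'$ small. The number of terms that are at least $\varepsilon$ has order $\varepsilon^{-\kappa}/\log^2(1/\varepsilon)$. ∎

**Proof of Theorem 3.** (a) We keep (10) and (11) and improve the moment bound. Write $\xi_{\lambda,1}=P_\lambda+Z_\lambda$, where
$$P_\lambda=\frac1{B_j}\int_0^{B_j}\int\psi_\lambda^*(x)f_t^{\mathcal F_{t-\delta}}(x)\,dx\,dt .$$
Assumption (A.2) gives $|P|_{j,p}\le L2^{-js}$. By (2) and (5), for every finite $\mu\ge1$,
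$$\|Z_\lambda\|_{L_\mu(\mathbb P)}\le C2^{j(d+k)}B_j^{-1/2}\le C2^{-js}.$$
Since $\#\Lambda_j\le C2^{jd}$, it follows that
$$2^{-jd}\sum_{\lambda\in\Lambda_j}\mathbb E|\xi_{\lambda,1}|^\mu\le C2^{-js\mu}\qquad\text{for finite }\mu\in[1,p].\tag{17}$$
Note that $s>d/p$ implies $\kappa_3<p$.

Suppose first that $p\le2$, so that $\kappa_3<2$. Use $|\xi|\min(|\xi|,A)\le|\xi|^pA^{2-p}$ in Lemma 2. Then (11) and (17) give
$$\mathbb EN_{j,v}(e)\le Cw^{-1}2^{-jsp}A^{2-p}a^{-2}\le C(A/a)^2\le C(\rho/e)^2,$$
with $\rho$ as in (12). Lemma 3 with $\ell_1=\ell_2=0$ and $\mu=2$, together with (10), gives the bound $C\varepsilon^{-2}$.

If $p>2$, choose a finite $\mu\le p$ with $\mu>\max(2,\kappa_3)$. We have
$$a^{-2}\xi^2\mathbf 1_{\{|\xi|>a/5\}}\le C\min\{|\xi/a|^2,|\xi/a|^\mu\}.$$
Lemma 2, (11) and (17) now give
$$\mathbb EN_{j,v}(e)\le C2^u\min\{(\rho'/e)^2,(\rho'/e)^\mu\},\qquad\rho'=2^{-js}w^{1/r}.$$
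Apply Lemma 3 with $\alpha_1=s/d$, $\alpha_2=(s+d/r)/d$, $\ell_1=0$ and $\ell_2=\kappa_3$, and conclude by (10).

(b) If $\kappa^*=2$, use the first construction in the proof of Theorem 2, with $\lfloor c\varepsilon^{-2}\rfloor$ equal terms. There $G$ takes its values in $\mathcal K$, so the last assertion of Lemma 4 applies.

Otherwise, let the coordinates be $2^{jd}$ independent fair signs, and put
$$G=f_0+c_02^{-j(s+k)}\sum_l\omega_lh_{j,l}.$$
For small $c_0$, (14) shows that $G\in\mathcal G\cap\mathcal K$ for every $j$, and clearly $\mathbb EG=f_0$. Place the signs in the even coordinates, as before. Averaging over one sign removes one bump, so
$$\|\partial^\beta(M_{2i-1}-M_{2i})\|_r=c_0\|\partial^\beta h\|_r\,2^{-j(s+d/r)},\qquad1\le i\le2^{jd}.$$
Take the largest $j$ for which this is at least $2\varepsilon$. Then $2^{jd}\ge c\varepsilon^{-\kappa_3}$, and Lemma 4 gives the result as in Theorem 2. ∎

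**Proof of Proposition 1.** By Pólya's criterion, $\varrho(t)=1/\log(\mathrm e+|t|)$ is a covariance function. Let $Z$ be a continuous centered stationary Gaussian process with this covariance, independent of $Y$. It is mixing because $\varrho(t)\to0$. With $c_0$ as in the case $\kappa=2$ above, put
$$F_t=f_0+c_0\sin(Z_t)h,\qquad X_t=\Psi_{F_t}(Y_t).$$
This process is mixing and has marginal $f_0$. Its conditional densities lie on the segment joining $f_0-c_0h$ to $f_0+c_0h$. It therefore belongs to $\mathcal P^*$, and it satisfies (C.1)–(C.4) by Lemma 1.

Choose a function $\Phi=\phi(2^{m_0}\cdot-l)$ supported in $D$ with $\int\Phi\,\partial^\beta h\ne0$. This is possible for large $m_0$, since $\int\phi\ne0$. For $m\ge m_0$,
$$\int\Phi\,\hat g_{m,T}=\frac{(-1)^k}T\int_0^T\partial^\beta\Phi(X_t)\,dt .$$
Consequently,
$$\mathbb E\Big[\int\Phi\,(\hat g_{m,T}-\partial^\beta f_0)\,\Big|\,Z\Big]=c_0\Big(\int\Phi\,\partial^\beta h\Big)\frac1T\int_0^T\sin Z_t\,dt .$$
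For $t,t'\in[0,T]$,
$$\mathbb E[\sin Z_t\sin Z_{t'}]=\mathrm e^{-1}\sinh\varrho(t-t')\ge \mathrm e^{-1}\varrho(T).$$
Jensen's inequality and the Cauchy–Schwarz inequality complete the proof. ∎

**Proof of Corollary 1.** By (1) and (8), $\|\tilde g_T\|_\infty\le C$ for all $T$. Sorting the increments by size gives
$$V_\mu(\tilde g)\le CN_{1/2}(\tilde g)+\sum_{n\ge1}2^{-n\mu}N_{2^{-n-1}}(\tilde g).$$
For $\mu>\kappa$, Theorem 1 bounds the expectation uniformly over $\mathcal P$. For the second assertion, apply Theorem 2 to the sequence (16), which satisfies $\sum\varepsilon_i^\mu=\infty$ for every $\mu<\kappa$. ∎

## Appendix A. Besov Norms of Sums of Bumps

Let $F=\partial^\beta\sum_ly_lb_{j,l}$. The summands have disjoint supports in $D$. For any multi-index $\alpha$ and $1\le p'\le\infty$, a change of variables gives
$$\|\partial^\alpha F\|_{p'}=2^{j(k+|\alpha|)}\|\partial^{\alpha+\beta}b\|_{p'}\,|y|_{j,p'}.$$
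This proves the identity in (14).

Let $\theta$ be the wavelet coefficients of $F$. Hölder's inequality and bounded overlap give $|\theta|_{i,p}\le C\|F\|_p$ at every level $i$. For $i\ge1$, Taylor's formula and the vanishing moments of the wavelets also give
$$|\theta|_{i,p}\le C2^{-iR}\max_{|\alpha|=R}\|\partial^\alpha F\|_p .$$
Since $0<s<R$,
$$\|F\|_{s,p,q}\le C_b\,2^{jk}|y|_{j,p}\sum_{i\ge0}2^{is}\min\{1,2^{(j-i)R}\}\le C_b\,2^{j(s+k)}|y|_{j,p}.$$
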